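\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ii}{\mathrm i}

\title{Exchangeable committees are extremal:\\ a Slepian inequality for large majorities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The error floor of majority voting among artificial intelligence (AI) agents
has a closed form when all pairs share one latent correlation. Measured
correlations vary widely from pair to pair. We ask what the exchangeable
formula guarantees for such a roster. For equally accurate Gaussian-copula
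agents whose correlations lie in a closed subinterval of $(0,1)$, we prove that
the limiting majority error lies between the exchangeable floors at the two
endpoints. No factor structure is assumed. If each agent retains a fixed share
of private noise, the comparison holds with no remainder at every sufficiently
large odd size. The two exchangeable committees are then the unique best and
worst rosters, and the error gap to each is comparable to the gap in mean
correlation. The upper bound extends to supermajorities of errors. It can fail
for minorities of errors and for small committees. The error is also not
monotone in individual correlations, even in arbitrarily large committees.
\end{abstract}

\noindent\textbf{Keywords:} correlated errors; jury theorems; Gaussian
comparison inequalities; Vasicek limit

\section*{Significance}
A plausible range for the correlations in a panel of AI judges is easier to
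defend than an estimate of the whole matrix. We show that, for a large panel
voting by majority, the range determines the exact best and worst expected
loss. Both are computed from a one-factor model, and the range may differ
between good and bad cases. Among fractional thresholds, only one half carries
this worst-case guarantee for all ranges.

\medskip\noindent
Li and Hai \cite{lihai} study committees of language models with two Gaussian
copulas. An exchangeable model gives a formula for the error that survives
unlimited majority voting (see also \cite{vasicek,turkmen}). A full-matrix
model predicts the loss of observed rosters. They connect the two by
evaluating the exchangeable formula at low and high measured correlations.
This produces a band of floors, each belonging to a different homogeneous
committee. Does a single roster that mixes those correlations stay inside the
band?

For the event that every member errs, Slepian's inequality \cite{slepian}
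answers the analogous question, because that probability increases with each
correlation. Majority error lacks this monotonicity. Moment bounds from jury
theory \cite{ladha} allow any dependence, but they are loose here. At accuracy
$0.8$ and latent correlation $0.6$, Cantelli's inequality bounds the limiting
error by about $0.40$, while the exchangeable floor is about $0.14$.

Here we show that the answer is yes. In the example, the exchangeable floor
bounds the limiting error of every roster whose correlations are at most
$0.6$. We then sharpen the limit to an exact comparison between finite
committees.

\section*{Results}
\subsection*{Best and worst correlation matrices}

\noindent\textbf{Setup.}
Fix the state, good ($G$) or bad ($B$). Each of $n$ agents is correct with
probability $p\in(\frac12,1)$. Agent $i$ errs when $Z_i>c=\Phi^{-1}(p)$, where
$Z\sim\mathcal N(0,\Sigma)$ and $\Sigma$ is a correlation matrix. Let $N$ count
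the errors and put
\[
e_{n,k}(\Sigma)=\Pr(N\ge k).
\]
For odd $n$, the majority error is $e_n=e_{n,(n+1)/2}$. It is the probability
that the median of $Z_1,\dots,Z_n$ exceeds $c$. Write $\bar\rho$ for the mean
off-diagonal entry of $\Sigma$, and $\Sigma(\rho)$ for the exchangeable matrix
with off-diagonal entries $\rho\in(0,1)$. If $k/n\to\tau\in(0,1)$, then
$e_{n,k}(\Sigma(\rho))$ tends to the Vasicek limit \cite{vasicek,lihai}
\begin{equation}\label{eq:F}
F(\rho,\tau)=\Phi\!\left(-\frac{c+\sqrt{1-\rho}\,\Phi^{-1}(\tau)}{\sqrt\rho}\right).
\end{equation}

\medskip\noindent
\textbf{Result 1. Exchangeable floors bracket heterogeneous floors.}
If the pairwise correlations of a growing roster lie in
$[\rho^-,\rho^+]\subset(0,1)$, then
\begin{equation}\label{eq:band}
\Phi\!\left(-\frac{c}{\sqrt{\rho^-}}\right)\le\liminf e_n(\Sigma)
\le\limsup e_n(\Sigma)\le\Phi\!\left(-\frac{c}{\sqrt{\rho^+}}\right).
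\end{equation}
The error converges to an endpoint exactly when $\bar\rho$ converges to the
corresponding correlation (Appendix, Theorem~\ref{thm:limit}). The matrices may
be singular, and $o(n^2)$ pairs may violate the bounds. This allows, for
example, a bounded number of identical runs of each model.

\medskip\noindent
\textbf{Result 2. The comparison is exact for large committees.}
Suppose also that $\Sigma\succeq\lambda I$ for a fixed $\lambda>0$. This says
that a share $\lambda$ of each score's variance, however small, is private
noise. For all sufficiently large odd $n$, and all such matrices with every
correlation in $[\rho^-,\rho^+]$,
\begin{equation}\label{eq:exact}
e_n(\Sigma(\rho^-))+\gamma\,(\bar\rho-\rho^-)\;\le\;e_n(\Sigma)\;\le\;
e_n(\Sigma(\rho^+))-\gamma\,(\rho^+-\bar\rho),
\end{equation}
where $\gamma>0$ depends on neither $n$ nor $\Sigma$ (Appendix,
Theorem~\ref{thm:exact}). The inequality detects a change in a single matrix
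entry, and its linear terms have the right order. The upper bound needs no
lower limit on the correlations. It also holds for $e_{n,k}$ when $k\ge n/2$
and $k/n$ stays away from one.

The majority loss of \cite{lihai} is
$e_n^G(\Sigma_G)+\kappa\,e_n^B(\Sigma_B)$, where $\kappa>0$ combines prior odds
and costs. Apply \eqref{eq:exact} in each state, with that state's accuracy and
interval. The loss is then uniquely minimized and uniquely maximized by pairs
of exchangeable matrices. The exchangeable error itself increases with $\rho$
for every odd $n\ge3$ (Appendix, Prop.~\ref{prop:mono}). Li and Hai prove this
at $\rho=0$ and check it elsewhere on a grid.

\subsection*{Limits of the comparison}

\noindent
\textbf{Result 3. Only majority is protected in both states.}
A rule that requires an approval fraction $t\in(0,1)$ fails in state $B$ when a
fraction $t$ of agents err. It fails in state $G$ when more than a fraction
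$1-t$ err. Unless $t=\frac12$, one of these fractions is some $\tau<\frac12$.
For every such $\tau$ and all $\rho$ near one, splitting an exchangeable
committee into two independent halves raises its limiting error above
$F(\rho,\tau)$ (Appendix, Prop.~\ref{prop:counter}a).

\medskip\noindent
\textbf{Result 4. Lower correlation can raise majority error.}
At every large odd size, there are equally accurate, positively correlated
committees whose majority error rises when one correlation falls. Thus
\eqref{eq:exact} does not extend to arbitrary entrywise ordered matrices. At
each fixed odd size $n\ge3$, even the exchangeable upper bound fails for agents
close enough to chance (Appendix, Prop.~\ref{prop:counter}b,c).

\section*{Discussion}
Li and Hai report cross-family correlations from $0.24$ to $0.85$ between the
5th and 95th percentiles. At $p=0.8$, the two exchangeable floors retain
$21\%$ and $90\%$ of single-agent error. Result~1 makes these figures sharp
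limiting bounds for every roster that stays within that range. If individual
accuracies vary in $[p^-,p^+]\subset(\frac12,1)$, the upper bounds hold with
$p^-$ and the lower bounds with $p^+$, because $N$ is monotone in each cutoff.

Result~3 adds a qualification to cost-sensitive design. Moving the threshold
away from one half can reduce loss under a fitted matrix. After that move,
inserting the largest plausible correlation into the one-factor formula may
understate the loss.

The size required in Result~2 comes from a compactness argument and is not
explicit. The theorem therefore does not certify the committees of three to
nine members studied in \cite{lihai}. We do not know whether private noise is
necessary in Result~2, or whether $e_n(\Sigma)\ge e_n(\Sigma(\rho^-))$ holds at
every odd size. All results assume a Gaussian copula.

\section*{Materials and Methods}
The results are analytic, and no new votes were collected.
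Section~\ref{s:limit} represents a limiting roster by a measure on Hilbert
space, bounds its error, and identifies the cases of equality. This reduces
the finite comparison to matrices that are nearly exchangeable on average.
Section~\ref{s:local} computes the effect of one correlation at such a matrix.
Section~\ref{s:exact} shows that the pairs with an adverse sign are too few to
reverse the total. Section~\ref{s:counter} gives the counterexamples, and
Section~\ref{s:related} reviews earlier work.

\appendix
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thetheorem}{S\arabic{theorem}}
\section*{Appendix: Supporting Information}

\section{Definitions and standard tools}\label{s:tools}
Fix $c>0$ and $\rho\in(0,1)$. Write $\sigma=\sqrt{1-\rho}$,
$z=\Phi^{-1}(\tau)$, and $\varphi=\Phi'$. Limits are taken along any sequence
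of sizes tending to infinity, and the dependence of $\Sigma$ and $k$ on $n$ is
suppressed. Differentiating in $y$ gives
\begin{equation}\label{eq:two}
\Phi(x+y)+\Phi(x-y)\le2\Phi(x)\qquad(x\ge0),
\end{equation}
with strict inequality when $x>0$ and $y\ne0$. We use three published results.

\paragraph{Gaussian isoperimetry \cite{borell,st}.}
A set of standard Gaussian measure $a$ in $\mathbb R^d$ has Gaussian perimeter
at least $\varphi(\Phi^{-1}(a))$. By the coarea formula, a smooth Lipschitz
function $M$ of a standard Gaussian vector, with distribution function $H$,
satisfies
\begin{equation}\label{eq:iso}
\E\bigl[\psi(M)|\nabla M|\bigr]\ge\int\psi(x)\,\varphi(\Phi^{-1}(H(x)))\,dx
\end{equation}
for continuous compactly supported $\psi\ge0$. We also use the concentration
bound $\Pr(|M-\E M|>x)\le2\exp(-x^2/(2\|M\|_{\rm Lip}^2))$.

\paragraph{Dovbysh--Sudakov representation \cite{ds,panchenko}.}
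Let $(A_{ab})_{a,b\ge1}$ be a random symmetric positive-semidefinite array with
unit diagonal. Suppose its law is invariant under simultaneous finite
permutations of rows and columns. Then there is a random probability measure
$\nu$ on the unit ball of $\ell^2$ such that $(A_{ab})_{a\ne b}$ has the law of
$(\langle h_a,h_b\rangle)_{a\ne b}$, where the $h_a$ are iid from $\nu$ given
$\nu$.

\paragraph{Plackett's identity \cite{plackett}.}
The derivative of a nonsingular Gaussian density in the correlation
$\Sigma_{ij}=\Sigma_{ji}$ equals its mixed derivative in coordinates $i,j$. Let
$N'$ count the errors of the other agents, and let $\varphi_2$ be the bivariate
normal density. Integration in those two coordinates gives
\begin{equation}\label{eq:plackett}
\partial_{ij}e_{n,k}(\Sigma)=\varphi_2(c,c;\Sigma_{ij})\,
\E\bigl[\mathbf 1\{N'=k-2\}-\mathbf 1\{N'=k-1\}\bigm|Z_i=Z_j=c\bigr].
\end{equation}

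\begin{proposition}[Exchangeable monotonicity]\label{prop:mono}
For odd $n\ge3$, $e_n(\Sigma(\rho))$ is strictly increasing in $\rho$.
\end{proposition}

\begin{proof}
Let $k=(n+1)/2$. Given $Z_i=Z_j=c$ and the common factor, the other agents err
independently with probability $\Phi(T)$. Given only $Z_i=Z_j=c$, the variable
$T$ is Gaussian with mean $(2\rho c/(1+\rho)-c)/\sigma<0$. The expectation in
\eqref{eq:plackett} equals
\[
\binom{n-2}{k-2}\,\E\bigl[(\Phi(T)\Phi(-T))^{k-2}(1-2\Phi(T))\bigr].
\]
The integrand is odd in $T$ and positive for $T<0$, so its mean is positive.
\end{proof}

\section{Large committees: bounds on the floor}\label{s:limit}

\begin{lemma}[Limiting roster]\label{lem:rep}
Suppose all but $o(n^2)$ entries of $\Sigma$ lie in a closed interval
$\mathcal I\subset[-1,1)$. Along a subsequence, there is a random probability
measure $\nu$ on $\ell^2$ such that $\langle h,h'\rangle\in\mathcal I$ for all
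$h,h'$ in its support,
\[
\bar\rho\to\E\iint\langle h,h'\rangle\,d\nu\,d\nu,\qquad\text{and}\qquad
\frac Nn\Rightarrow Q=\int\Phi\!\left(\frac{\langle h,g\rangle-c}{\sigma_h}\right)d\nu(h).
\]
Here $\sigma_h=\sqrt{1-|h|^2}$, $g$ is an iid standard normal sequence
independent of $\nu$, and $\langle h,g\rangle=\sum_jh_jg_j$ converges for
almost every $(h,g)$.
\end{lemma}

\begin{proof}
Draw agents $I_1,I_2,\dots$ uniformly with replacement. By compactness, the
array $(\Sigma_{I_aI_b})$ converges in law along a subsequence. Apply the
Dovbysh--Sudakov representation to the limit. Its off-diagonal entries lie in
$\mathcal I$. The closed set $\{(h,h'):\langle h,h'\rangle\in\mathcal I\}$ thus
has full $\nu\otimes\nu$ measure and contains every pair of support points,
including $h=h'$. The mean of the $(1,2)$ entry gives the limit of $\bar\rho$.

Finally, $\E(N/n)^r=\Pr(Z_{I_1}>c,\dots,Z_{I_r}>c)$. Orthant probabilities are
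continuous in the correlation matrix. The limiting matrix is that of
$\langle h_a,g\rangle+\sigma_{h_a}\varepsilon_a$, with independent standard
normal $\varepsilon_a$. Hence $\E(N/n)^r\to\E Q^r$ for every $r$.
\end{proof}

On the support of $\nu$, $\sigma_h$ is bounded away from zero. Define $M(g)$ as
the unique solution of
\begin{equation}\label{eq:M}
\int\Phi\!\left(\frac{\langle h,g\rangle-M(g)}{\sigma_h}\right)d\nu(h)=\tau .
\end{equation}
The signs of $Q-\tau$ and $M-c$ agree. If $k/n\to\tau$, the portmanteau theorem
gives, along the subsequence,
\begin{equation}\label{eq:port}
\Pr(M>c)\le\liminf e_{n,k}(\Sigma)\le\limsup e_{n,k}(\Sigma)\le\Pr(M\ge c).
\end{equation}
In the next two lemmas $\nu$ is fixed. Let $\omega_g(h)>0$ be the probability
density with respect to $\nu$ proportional to
$\sigma_h^{-1}\varphi((\langle h,g\rangle-M(g))/\sigma_h)$. Call $\nu$
\emph{extremal} if it is a point mass at a vector of norm $\sqrt\rho$. In that
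case $M\sim\mathcal N(-\sigma z,\rho)$, and both ends of \eqref{eq:port} equal
$F(\rho,\tau)$.

\begin{lemma}[Upper bound]\label{lem:up}
If $\frac12\le\tau<1$ and $|h|^2\le\rho$ on the support of $\nu$, then
$\Pr(M\ge c)\le F(\rho,\tau)$. The inequality is strict unless $\nu$ is
extremal.
\end{lemma}

\begin{proof}
We first locate the median of $M$. If $\Phi(x)+\Phi(y)\ge2\tau\ge1$, then
$x+y\ge0$, and \eqref{eq:two} gives $x+y\ge2z$. Add the equations \eqref{eq:M}
for $g$ and $-g$. For some $h$, the two integrands sum to at least $2\tau$.
Therefore
\[
-M(g)-M(-g)\ge2\sigma_hz\ge2\sigma z .
\]
By symmetry of $g$, the distribution function $H$ of $M$ satisfies
$H(-\sigma z)\ge\frac12$.

Next define $M_d$ by \eqref{eq:M} with $\langle h,g\rangle$ replaced by
$\sum_{j\le d}h_jg_j$ and $\sigma_h$ unchanged. By implicit differentiation,
$M_d$ is smooth and its gradient is a weighted average of the truncated vectors
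$h$. Dominated convergence gives, almost surely,
\[
M_d\to M,\qquad\nabla M_d\to u=\int h\,\omega_g(h)\,d\nu(h).
\]
All these gradients have norm at most $\sqrt\rho$. Since $\omega_g>0$ and the
Hilbert ball is strictly convex, $|u|<\sqrt\rho$ almost surely unless $\nu$ is
extremal. Choose a version of $\Lambda(x)=\E[\,|u|\mid M=x]$ that is everywhere
at most $\sqrt\rho$, and strictly smaller in the nonextremal case.

Apply \eqref{eq:iso} to $M_d$ and let $d\to\infty$. This gives
$\Lambda\,dH\ge\varphi(\Phi^{-1}(H))\,dx$ as measures. Comparing absolutely
continuous parts,
\[
(\Phi^{-1}\circ H)'\ge1/\Lambda\ge1/\sqrt\rho
\qquad\text{almost everywhere on }\{0<H<1\}.
\]
If $H(c-)=1$, the lemma is immediate. Otherwise integrate this derivative of a
monotone function over $(-\sigma z,c)$. We obtain
$\Phi^{-1}(H(c-))\ge(c+\sigma z)/\sqrt\rho$, strictly so in the nonextremal
case.
\end{proof}

\begin{lemma}[Lower bound]\label{lem:low}
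If $\tau=\frac12$ and $\langle h,h'\rangle\in[\rho,\rho']$ on the support of
$\nu$, with $\rho'<1$, then $\Pr(M>c)\ge F(\rho,\frac12)$. The inequality is
strict unless $\nu$ is extremal.
\end{lemma}

\begin{proof}
Let $b$ be the point of least norm in the closed convex hull of the support.
Then $|b|^2\ge\rho$, and $\langle h,b\rangle\ge|b|^2$ on the support. Take
$b/|b|$ as the first basis vector, and write $h=(h_1,h_\perp)$ and
$g=(W,g_\perp)$. Thus $h_1\ge\sqrt\rho$.

The map $w\mapsto M(w,g_\perp)$ has derivative
$\int h_1\omega_{(w,g_\perp)}\,d\nu\ge\sqrt\rho$. Let $T(g_\perp)$ be its zero.
Since $\tau=\frac12$, $M$ is odd, so $T$ has a symmetric law. By
\eqref{eq:two},
\[
\Pr(M>c)\ge\Pr(W>T+c/\sqrt\rho)=\E\,\Phi(-T-c/\sqrt\rho)\ge\Phi(-c/\sqrt\rho).
\]

Suppose equality holds throughout. The last inequality forces $T=0$ almost
surely. The first then forces the derivative to equal $\sqrt\rho$ on
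$(0,c/\sqrt\rho)$, so $h_1=\sqrt\rho$ on the support. Consequently
$\langle h_\perp,h'_\perp\rangle\ge0$ there, and
$\sigma_h^2+|h_\perp|^2=\sigma^2$. The identity $T=0$ reads
\[
\int\Phi(\langle h_\perp,g_\perp\rangle/\sigma_h)\,d\nu=\tfrac12 .
\]
Multiply by $g_j$, $j\ge2$, and take expectations. Gaussian integration by
parts gives $(2\pi\sigma^2)^{-1/2}\int h_j\,d\nu=0$. Hence
$\iint\langle h_\perp,h'_\perp\rangle\,d\nu\,d\nu=0$. The integrand is
continuous and nonnegative, so it vanishes at all pairs of support points.
Taking $h=h'$ gives $h_\perp=0$.
\end{proof}

\begin{theorem}[Extremality of the Vasicek limit]\label{thm:limit}
Let $k/n\to\tau\in[\frac12,1)$.
\begin{enumerate}
\item[(a)] If all but $o(n^2)$ entries of $\Sigma$ are at most $\rho$, then
$\limsup e_{n,k}(\Sigma)\le F(\rho,\tau)$.
\item[(b)] If $\tau=\frac12$ and all but $o(n^2)$ entries lie in $[\rho,\rho']$
for a fixed $\rho'<1$, then $\liminf e_{n,k}(\Sigma)\ge F(\rho,\tau)$.
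\end{enumerate}
In either case, $e_{n,k}(\Sigma)\to F(\rho,\tau)$ if and only if
$\bar\rho\to\rho$.
\end{theorem}

\begin{proof}
Every subsequence has a further subsequence as in Lemma~\ref{lem:rep}. Apply
Lemma~\ref{lem:up} or~\ref{lem:low} conditionally on $\nu$, and use
\eqref{eq:port}. This proves (a) and (b). If the error tends to $F(\rho,\tau)$,
then $\nu$ is almost surely extremal, so $\bar\rho\to\rho$. Conversely, if
$\bar\rho\to\rho$, the one-sided bound forces $\langle h,h'\rangle=\rho$
throughout the support. Then $|h-h'|^2=0$ there, so $\nu$ is extremal and the
error tends to $F(\rho,\tau)$.
\end{proof}

\section{Local effect of one correlation}\label{s:local}
The difference in \eqref{eq:plackett} will have order $n^{-2}$. We first
evaluate such differences in a one-factor mixture.

\begin{lemma}[Local limit with one difference]\label{lem:llt}
Let $W$ be standard normal. Given $W=w$, let $S$ be a sum of $n$ independent
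Bernoulli variables with means $\pi_l(w)=\Phi(\alpha_lw+y_l)$, where
$\alpha_l,y_l$ may depend on $n$. Assume that the $\alpha_l$ are uniformly
bounded, that $o(n)$ of them are negative, and that, for every $w$,
\[
q_n(w)=\frac1n\sum_l\pi_l(w)\to q(w)=\Phi(\alpha w+y),\qquad\alpha>0 .
\]
Let $f$ be the density of $q(W)$. If $k/n\to\tau\in(0,1)$, then
\[
n\Pr(S=k)\to f(\tau),\qquad n^2\bigl[\Pr(S=k-1)-\Pr(S=k)\bigr]\to-f'(\tau).
\]
\end{lemma}

\begin{proof}
The derivatives of each fixed order of $\pi_l$ are uniformly bounded. Hence
$q_n\to q$ and $q_n'\to q'$ locally uniformly. Put $w_0=q^{-1}(\tau)$. Take a
smooth cutoff $\chi$ that equals one on $[w_0-1,w_0+1]$ and is supported in
$J=[w_0-2,w_0+2]$. The function $q_n$ is uniformly within $o(1)$ of a
nondecreasing function. So, for large $n$, $|q_n(w)-k/n|$ is bounded away from
zero on $|w-w_0|\ge1$. By Hoeffding's inequality, inserting $\chi(W)$ changes
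the probabilities in the lemma by exponentially small amounts.

On $J$, $q_n'$ is bounded away from zero for large $n$. Since
$\varphi^2/(\Phi(1-\Phi))$ is bounded, the Cauchy--Schwarz inequality shows
that $n^{-1}\sum_l\pi_l(1-\pi_l)$ is also bounded away from zero on $J$. Now
\[
|1-\pi_l+\pi_le^{\ii\theta}|^2=1-2\pi_l(1-\pi_l)(1-\cos\theta).
\]
The conditional characteristic function of $S$ therefore has modulus at most
$e^{-c_1n\theta^2}$ for $w\in J$ and $|\theta|\le\pi$, with $c_1>0$.
Frequencies $|\theta|>\frac12$ contribute exponentially little. For
$|\theta|\le\frac12$, expand the principal logarithm of each factor. The
characteristic function becomes
\[
e^{\ii n\theta q_n(w)}A_n(w,\theta),\qquad A_n=\exp(n\theta^2r_n(w,\theta)),
\]
where $r_n$ and its $w$-derivatives of each fixed order are uniformly bounded.
Thus $|\partial_w^jA_n|\le C_j(1+n\theta^2)^je^{-c_1n\theta^2}=O(1)$ on $J$.
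For $|\xi|\le n/2$, set
\[
\Psi_n(\xi)=\int\chi(w)\varphi(w)A_n(w,\xi/n)\,e^{\ii\xi(q_n(w)-k/n)}\,dw .
\]
Three integrations by parts give $|\Psi_n(\xi)|\le C(1+|\xi|)^{-3}$. For fixed
$\xi$, $\Psi_n(\xi)\to\int\chi\varphi\,e^{\ii\xi(q-\tau)}\,dw$. By Fourier
inversion on the integers, the two quantities in the lemma are, up to $o(1)$,
\[
\frac1{2\pi}\int_{|\xi|\le n/2}\Psi_n(\xi)\,d\xi
\qquad\text{and}\qquad
\frac1{2\pi}\int_{|\xi|\le n/2}n(e^{\ii\xi/n}-1)\Psi_n(\xi)\,d\xi .
\]
The extra factor is bounded by $|\xi|$ and tends to $\ii\xi$. Apply dominated
convergence, and then Fourier inversion to the smooth function
$(\chi\circ q^{-1})f$, which equals $f$ near $\tau$.
\end{proof}

\paragraph{Nearly exchangeable matrices.}
Fix $0<\lambda\le\sigma^2$, a sequence $k/n\to\tau\in(0,1)$, and a positive
sequence $\delta\to0$. Consider all correlation matrices $\Gamma$ with
\begin{equation}\label{eq:class}
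\Gamma\succeq\lambda I,\qquad\frac1n\sum_id_i\le\delta,
\qquad\text{where }d_i=\frac1n\sum_{j\ne i}|\Gamma_{ij}-\rho|.
\end{equation}
The estimates below hold for large $n$, uniformly over this class. Put
$\eta=(\delta+1/n)^{1/2}$.

Write $Z=X+\sqrt\lambda\,\varepsilon$, with $X\sim\mathcal N(0,\Gamma-\lambda I)$
and independent standard normal noise $\varepsilon$. Let $W$ be the average
$\bar X$ scaled to unit variance. Define
\[
a_i=\Cov(X_i,W),\qquad Y_i=X_i-a_iW,\qquad K=\Cov(Y).
\]
Then $W,Y,\varepsilon$ are independent and $|a_i|\le1$. We have
$\Cov(X_i,\bar X)=\rho+O(d_i+1/n)$ and $\Var\bar X=\rho+O(\eta^2)$. Therefore
\begin{equation}\label{eq:a}
|a_i-\sqrt\rho|=O(d_i+\eta^2).
\end{equation}
Since $K_{ij}=\Gamma_{ij}-a_ia_j$ for $i\ne j$, the average of $|K_{ij}|$ is
$O(\eta^2)$. All entries of $K$ have modulus at most one. Bounding the operator
norm by the Frobenius norm gives
\begin{equation}\label{eq:K}
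\|K\|=O(n\eta),\qquad\sum_iK_{ij}^2\le K_{jj}\|K\|=O(n\eta)\quad\text{for each }j.
\end{equation}

Given $Z_i=Z_j=c$, the factor $W$ is Gaussian. Its mean $\mu_{ij}$ and variance
$v_{ij}$ satisfy
\begin{equation}\label{eq:mv}
\mu_{ij}=\frac{c(a_i+a_j)}{1+\Gamma_{ij}},\qquad
\frac\lambda3\le v_{ij}\le1-a_i^2 .
\end{equation}
The upper bound comes from conditioning on $Z_i$ alone. For the lower bound,
let $b=|x|+|y|$ and note that
$\Var(W-xZ_i-yZ_j)\ge(1-b)_+^2+\lambda b^2/2\ge\lambda/3$. Also
$|\Gamma_{ij}|\le1-\lambda$, so $\mu_{ij}$ is bounded.

Rare values of $Y$ may violate the hypotheses of Lemma~\ref{lem:llt}. We
control them by slightly randomizing the threshold. Let
$L=\lceil n\delta^2\rceil$. Let $U$, independent of $Z$, be the difference of
two independent uniform variables on $\{1,\dots,L\}$, and put
\[
\tilde e(\Gamma)=\Pr(N+U\ge k).
\]
Adjacent values of the probability mass function of $U$ differ by at most
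$L^{-2}$. If $\delta\le n^{-1/2}$, then $U=0$.

\begin{lemma}[Pairwise sensitivity]\label{lem:pair}
Uniformly over \eqref{eq:class} and over $i\ne j$, we have
$\tilde e(\Gamma)=e_{n,k}(\Gamma)+O(\delta^2)$ and
\begin{equation}\label{eq:pair}
n^2\,\partial_{ij}\tilde e(\Gamma)=P_{ij}\left[
\sigma c\,\frac{1+\Gamma_{ij}-\sqrt\rho\,(a_i+a_j)}{1+\Gamma_{ij}}
+z(\sigma^2-\rho v_{ij})\right]+o(1),
\end{equation}
where $P_{ij}$ lies between two positive constants.
\end{lemma}

\begin{proof}
To prove uniformity, it suffices to treat an arbitrary sequence of matrices and
pairs along which $\mu_{ij}\to\mu$ and $v_{ij}\to v$.

\emph{Conditional law.} Let $\zeta_1,\zeta_2$ be an orthonormal basis of the
span of $Z_i,Z_j$. Let $W'$ be the standardized residual of $W$ after
projection on that span. Decompose
\[
Y_l=B_l\cdot(\zeta_1,\zeta_2,W')+Y_l',
\]
with $Y'$ independent of $(Z_i,Z_j,W')$. If $B$ has rows $B_l$, then
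$K=BB^{\mathsf T}+\Cov(Y')$. Hence $\Cov(Y')\preceq K$ and
$\sum_l|B_l|^2\le3\|K\|=O(n\eta)$. Conditioning on $Z_i=Z_j=c$ fixes
$\zeta_1,\zeta_2$ at values with $\zeta_1^2+\zeta_2^2\le2c^2/\lambda$. Under
this conditioning,
\[
Z_l=m_l+a_l'W'+Y_l'+\sqrt\lambda\,\varepsilon_l\qquad(l\ne i,j),
\]
with bounded coefficients and independent $W',Y',(\varepsilon_l)_{l\ne i,j}$.
By \eqref{eq:a} and the bound on $B$, the averages over $l$ of
\[
|m_l-\sqrt\rho\,\mu|,\qquad|a_l'-\sqrt{\rho v}|,\qquad
|\lambda+\Var Y_l'-\sigma^2|
\]
tend to zero. In particular, only $o(n)$ of the $a_l'$ are negative.

\emph{Typical residuals.} Let $q_n(w)$ be the average over $l\ne i,j$ of
$\Phi((m_l+a_l'w+Y_l'-c)/\sqrt\lambda)$. The preceding limits give
\[
\E q_n(w)\to q(w)=\Phi\!\left(\frac{\sqrt\rho\,(\mu+\sqrt v\,w)-c}{\sigma}\right).
\]
As a function of $Y'$, $q_n(w)$ has Lipschitz constant $O(n^{-1/2})$. Gaussian
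concentration and \eqref{eq:K} give
\[
\Pr\bigl(|q_n(w)-\E q_n(w)|>\eta^{1/4}\bigr)\le2\exp(-c_2\eta^{-1/2}),\qquad c_2>0.
\]
The function $q_n$ is also uniformly Lipschitz in $w$. Take a union bound over
a grid of mesh $\eta^{1/4}$. We obtain a set $\mathcal T$ of values of $Y'$, of
probability $1-O(\eta^{10})$, on which
\[
\sup_{|w|\le1/\eta}|q_n(w)-\E q_n(w)|=O(\eta^{1/4}).
\]
Lemma~\ref{lem:llt} applies to every sequence of values in $\mathcal T$ and
every sequence of threshold shifts of size at most $L=o(n)$. Thus, uniformly on
$\mathcal T$ and still given $Z_i=Z_j=c$,
\begin{equation}\label{eq:diff}
n^2\bigl[\Pr(N'+U=k-2\mid Y')-\Pr(N'+U=k-1\mid Y')\bigr]\to-f'(\tau),
\end{equation}
where $f$ is the density of $q(W')$.

\emph{Atypical residuals.} For every $Y'$, the left side of \eqref{eq:diff} has
modulus at most
\[
n^2/L^2\le\min(n^2,\delta^{-4})\le16\eta^{-8}.
\]
The complement of $\mathcal T$ therefore contributes $O(\eta^2)$ to its mean.
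Averaging \eqref{eq:plackett} over $U$ yields
$n^2\partial_{ij}\tilde e=-\varphi_2(c,c;\Gamma_{ij})f'(\tau)+o(1)$.

\emph{Evaluation.} A change of variables gives
\[
f(\tau)=\frac{\sigma}{\sqrt{\rho v}}
\exp\!\left(\frac{z^2}2-\frac{(c+\sigma z-\sqrt\rho\,\mu)^2}{2\rho v}\right).
\]
Since $dz/d\tau=1/\varphi(z)$,
\[
-f'(\tau)=\frac{f(\tau)}{\rho v\,\varphi(z)}
\bigl[\sigma(c-\sqrt\rho\,\mu)+z(\sigma^2-\rho v)\bigr].
\]
Substituting \eqref{eq:mv} proves \eqref{eq:pair}. The prefactor $P_{ij}$ is a
positive continuous function of $(\Gamma_{ij},\mu_{ij},v_{ij})$ on a compact
set.

\emph{Cost of randomization.} If $L=1$, then $\tilde e=e_{n,k}$. Otherwise
$n\delta^2>1$, so $L/n\le2\delta^2$ and $\eta^2\le2\delta$. Repeat the argument
for typical residuals without conditioning on a pair, using $Y$, $\mu=0$, and
$v=1$. The first limit in Lemma~\ref{lem:llt} gives $\Pr(N=k'\mid Y)=O(1/n)$,
uniformly for typical $Y$ and $|k'-k|\le L$. Hence
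\[
|\tilde e-e_{n,k}|\le\Pr(|N-k|\le L)=O(L/n+\eta^{10})=O(\delta^2).\qedhere
\]
\end{proof}

\section{Exact comparison at finite size}\label{s:exact}

\begin{theorem}[Slepian inequality for large majorities]\label{thm:exact}
Fix $c>0$, $\rho\in(0,1)$, $\lambda>0$, and $\tau_1\in(\frac12,1)$. There are
$n_0$ and $\gamma>0$ such that the following hold for every $n\ge n_0$ and
every $n\times n$ correlation matrix $\Sigma\succeq\lambda I$.
\begin{enumerate}
\item[(a)] If $\Sigma_{ij}\le\rho$ for all $i\ne j$ and $n/2\le k\le\tau_1n$,
then
\[
\gamma(\rho-\bar\rho)\le e_{n,k}(\Sigma(\rho))-e_{n,k}(\Sigma)
\le\gamma^{-1}(\rho-\bar\rho).
\]
\item[(b)] If $\Sigma_{ij}\ge\rho$ for all $i\ne j$ and $n$ is odd, then
\[
\gamma(\bar\rho-\rho)\le e_n(\Sigma)-e_n(\Sigma(\rho))
\le\gamma^{-1}(\bar\rho-\rho).
\]
\end{enumerate}
In each case the two errors are equal only when $\Sigma=\Sigma(\rho)$.
\end{theorem}

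\begin{proof}
Decrease $\lambda$ if necessary so that $\lambda\le\sigma^2$. Write
$\Sigma=\Sigma(\rho)+sD$, with $s=-1$ in (a) and $s=1$ in (b). Then $D$ has
zero diagonal and entries in $[0,2]$. We may assume $D\ne0$. Put
\[
\delta=\frac1{n^2}\sum_{i,j}D_{ij}=\frac{n-1}n\,|\bar\rho-\rho|,\qquad
\Delta=\frac{s\,[e_{n,k}(\Sigma)-e_{n,k}(\Sigma(\rho))]}{\delta},
\]
with $k=(n+1)/2$ in (b). If the theorem fails, there is a sequence with
$n\to\infty$ along which $\Delta$ tends to $+\infty$ or to a limit in
$[-\infty,0]$. Pass to a subsequence on which $s$ is fixed,
$k/n\to\tau\in[\frac12,\tau_1]$, and $\delta$ converges.

\emph{Case 1: $\lim\delta>0$.} Here $\Delta$ is bounded, so its limit is
nonpositive. The condition $\Sigma\succeq\lambda I$ gives
$\Sigma_{ij}\le1-\lambda$ for $i\ne j$, so Theorem~\ref{thm:limit} applies.
Since $e_{n,k}(\Sigma(\rho))\to F(\rho,\tau)$, its inequality forces
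$e_{n,k}(\Sigma)\to F(\rho,\tau)$. Its equality case then gives $\delta\to0$, a
contradiction.

\emph{Case 2: $\delta\to0$.} Every matrix $\Gamma=\Sigma(\rho)+stD$ with
$0\le t\le1$ satisfies \eqref{eq:class}. The following counts are uniform in
$t$. Set $\beta=\lambda^2/4$. Call agent $i$ \emph{ordinary} if
$|a_i-\sqrt\rho|\le\beta$. Call a pair \emph{favorable} if both members are
ordinary, or if one is ordinary and $|K_{ij}|\le\beta$.

By \eqref{eq:a}, an agent that is not ordinary has $d_i$ bounded away from
zero. There are thus $O(n\delta)$ such agents. By \eqref{eq:K}, each agent
belongs to $O(n\eta)$ pairs with $|K_{ij}|>\beta$. The number of unfavorable
pairs is therefore
\begin{equation}\label{eq:count}
O(n^2\delta^2+n^2\delta\eta)=o(n^2\delta).
\end{equation}

Consider a favorable pair with $i$ ordinary. By \eqref{eq:mv},
$v_{ij}\le\sigma^2+2\beta$, so
\[
\sigma^2-\rho v_{ij}\ge\sigma^4-2\beta>0 .
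\]
Since $z\ge0$, the second term in the bracket of \eqref{eq:pair} is
nonnegative. For the first term, suppose that $j$ is also ordinary. Private
noise gives $2+2\Gamma_{ij}=\Var(Z_i+Z_j)\ge(a_i+a_j)^2+2\lambda$. Hence
\[
1+\Gamma_{ij}-\sqrt\rho\,(a_i+a_j)\ge
\lambda+(a_i+a_j)\Bigl(\frac{a_i+a_j}2-\sqrt\rho\Bigr)\ge\lambda-2\beta .
\]
If instead $|K_{ij}|\le\beta$, then
\[
1+\Gamma_{ij}-\sqrt\rho\,(a_i+a_j)=
\sigma^2+(a_i-\sqrt\rho)(a_j-\sqrt\rho)+K_{ij}\ge\sigma^2-3\beta .
\]
Both lower bounds are at least $\lambda/4$.

Lemma~\ref{lem:pair} now gives constants $\gamma_0,C>0$ such that, for large
$n$, $n^2\partial_{ij}\tilde e\ge\gamma_0$ on favorable pairs and
$n^2|\partial_{ij}\tilde e|\le C$ on all pairs. It also gives
\[
\delta\Delta=\int_0^1\sum_{i<j}D_{ij}\,
\partial_{ij}\tilde e(\Sigma(\rho)+stD)\,dt+O(\delta^2).
\]
The weights $D_{ij}$, $i<j$, sum to $n^2\delta/2$. By \eqref{eq:count},
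unfavorable pairs carry $o(n^2\delta)$ of that weight. Therefore
$\gamma_0/2-o(1)\le\Delta\le C/2+o(1)$, again a contradiction.
\end{proof}

\section{Counterexamples}\label{s:counter}

\begin{proposition}[Three limits of the comparison]\label{prop:counter}
\leavevmode
\begin{enumerate}
\item[(a)] Fix $c>0$ and let $k/n\to\tau\in(0,\frac12)$. For all $\rho$ close
enough to one, there are matrices $\Sigma\succeq(1-\rho)I$ with correlations in
$[0,\rho]$ and $\liminf e_{n,k}(\Sigma)>F(\rho,\tau)$.
\item[(b)] Fix $c>0$. For all large odd $n$, there is a positive-definite
correlation matrix with positive entries at which $\partial_{12}e_n<0$.
\item[(c)] Fix $\rho\in(0,1)$ and an odd $n\ge3$. For all small $c>0$, there is
a positive-definite $\Sigma$ with correlations at most $\rho$ and
$e_n(\Sigma)>e_n(\Sigma(\rho))$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Use two independent blocks of sizes $\lfloor n/2\rfloor$ and
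$\lceil n/2\rceil$, each exchangeable with correlation $\rho$. The limiting
error share exceeds $\tau$ if the share in either block exceeds $2\tau$. Thus
$\liminf e_{n,k}\ge1-(1-F(\rho,2\tau))^2$. As $\rho\to1$, this bound tends to
$1-p^2$, whereas $F(\rho,\tau)\to1-p$.

(b) Give agents $3,\dots,n$ pairwise correlation $\rho=0.81$. Give agents $1$
and $2$ correlation $0.72$ with each of them and $0.35$ with each other.
Subtracting a common factor with loadings $(0.8,0.8,0.9,\dots,0.9)$ leaves a
covariance with eigenvalues $0.07$, $0.65$, and $0.19$. So \eqref{eq:class}
holds with $\lambda=0.07$ and $\delta=O(1/n)$, and $\tilde e=e_n$ for large
$n$. Moreover $a_1,a_2\to0.72/0.9=0.8$. In \eqref{eq:pair}, $z=0$ and the
numerator tends to $1.35-0.9\times1.6<0$.

(c) Take independent standard normals $W,\varepsilon_1,\dots,\varepsilon_{(n-1)/2}$.
Give one agent the score $W$, and give the $j$th pair of remaining agents the
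scores $\rho W\pm\sqrt{1-\rho^2}\,\varepsilon_j$. The correlations are among
$\rho$, $\rho^2$, and $2\rho^2-1$, all at most $\rho$. The majority errs if
$W>c$ and every pair contains an error. The event that $W>c$ and pair $j$
contains no error is a triangle of area $O(c^2)$ in the $(W,\varepsilon_j)$
plane. Hence
\[
e_n\ge\tfrac12-\varphi(0)\,c-O(c^2).
\]
In the exchangeable committee, the median score is $\sqrt\rho\,W+\sigma m$,
where $m$ is the median of $n$ independent standard normals. By Condorcet's
theorem for independent voters, $|m|$ is strictly stochastically smaller than
$|\varepsilon_1|$. The density of the median score at zero is therefore
\[
f_0=\rho^{-1/2}\,\E\varphi(\sigma m/\sqrt\rho)>
\rho^{-1/2}\,\E\varphi(\sigma\varepsilon_1/\sqrt\rho)=\varphi(0).
\]
Thus $e_n(\Sigma(\rho))=\frac12-f_0c+o(c)$, which is the smaller error for
small $c$. Mixing the first matrix with $\Sigma(\rho)$, with a small weight on
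the latter, makes it positive definite and preserves the strict inequality.
\end{proof}

\section{Extended related work}\label{s:related}

\paragraph{Error floors of AI committees.}
The screening model and the band of floors examined here are due to Li and Hai
\cite{lihai}. Turkmen, Buyukates and Bastopcu \cite{turkmen} derive the same
majority-floor expression for equicorrelated language-model ensembles. Aksu
\cite{aksu} gives a floor for voters exposed to a shared cause, and Kohli
\cite{kohli} summarizes measured panels by an effective number of votes.
Theorem~\ref{thm:limit} shows which bounds survive when a general correlation
matrix replaces the common correlation.

\paragraph{Dependent juries and credit portfolios.}
Ladha \cite{ladha} bounds majority error through the first two moments of the
vote count. Babbs and Johnson \cite{babbs} show that default probabilities and
correlations alone leave very wide bounds on portfolio losses. The narrower
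bounds here rely on the Gaussian copula. Pykhtin \cite{pykhtin} approximates
multi-factor portfolios by a second-order expansion around a one-factor model.
Lemma~\ref{lem:pair} is related to that idea, and supplies an estimate that is
uniform over individual pairs.

\paragraph{Gaussian comparison inequalities.}
Slepian's inequality \cite{slepian} concerns extreme coordinates, as does
Mulgund's recent comparison with the regular simplex \cite{mulgund}.
D\k{e}bicki, Hashorva, Ji and Ling \cite{debicki} treat intermediate order
statistics of the rows of a Gaussian array. Their Slepian inequality requires
the correlations within each row to remain fixed. For a change within one row,
they bound the absolute difference by a sum over pairs, which has order
$n^2|\bar\rho-\rho|$ in the setting of Theorem~\ref{thm:exact}. That theorem
removes the factor $n^2$, determines the sign, and gives a matching lower
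bound. For three variables, Ristl et al.\ \cite{ristl} prove
$e_3(\Sigma)\le1-p$ for every $\Sigma$. We know of no earlier theorem
identifying the extremal matrices for the median of a large Gaussian vector
under a nontrivial bound on its correlations.

\paragraph{Mathematical tools.}
The representation in Lemma~\ref{lem:rep} is familiar from spin-glass theory
\cite{ds,panchenko}. The passage from isoperimetry to tails of Lipschitz
functions is classical \cite{borell,st}. Proving an asymptotic bound, showing
that near-extremizers are close to one structure, and then comparing locally
follows Simonovits's stability method in extremal graph theory
\cite{simonovits}.

\begin{thebibliography}{99}
\small
\bibitem{lihai} H. Li and M. Hai. State-dependent error correlations shape
voting thresholds in committees of AI agents. arXiv:2607.23931, 2026.
\bibitem{vasicek} O. Vasicek. Loan portfolio value. \emph{Risk}, December 2002.
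\bibitem{turkmen} Y. Turkmen, B. Buyukates, and M. Bastopcu. Don't always pick
the highest-performing model: an information theoretic view of LLM ensemble
selection. arXiv:2602.08003, 2026.
\bibitem{slepian} D. Slepian. The one-sided barrier problem for Gaussian noise.
\emph{Bell Syst. Tech. J.} 41:463--501, 1962.
\bibitem{ladha} K. K. Ladha. The Condorcet jury theorem, free speech, and
correlated votes. \emph{Am. J. Polit. Sci.} 36:617--634, 1992.
\bibitem{borell} C. Borell. The Brunn--Minkowski inequality in Gauss space.
\emph{Invent. Math.} 30:207--216, 1975.
\bibitem{st} V. N. Sudakov and B. S. Tsirelson. Extremal properties of
half-spaces for spherically invariant measures. \emph{J. Soviet Math.}
9:9--18, 1978.
\bibitem{ds} L. N. Dovbysh and V. N. Sudakov. Gram--de Finetti matrices.
\emph{Zap. Nauchn. Sem. LOMI} 119:77--86, 1982.
\bibitem{panchenko} D. Panchenko. On the Dovbysh--Sudakov representation
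result. \emph{Electron. Commun. Probab.} 15:330--338, 2010.
\bibitem{plackett} R. L. Plackett. A reduction formula for normal multivariate
integrals. \emph{Biometrika} 41:351--360, 1954.
\bibitem{aksu} H. Aksu. Odds law: the decomposition algebra on how intelligence
organizes itself to solve difficult problems reliably. arXiv:2606.15712, 2026.
\bibitem{kohli} G. Kohli. Nine judges, two effective votes: correlated errors
undermine LLM evaluation panels. arXiv:2605.29800, 2026.
\bibitem{babbs} S. H. Babbs and A. E. Johnson. Severe loss probabilities in
portfolio credit risk models. MPRA Paper 22929, 1999, revised 2004.
\bibitem{pykhtin} M. Pykhtin. Multi-factor adjustment. \emph{Risk}, March 2004.
\bibitem{mulgund} A. Mulgund. Stochastic domination of Gaussian maxima by the
regular simplex. arXiv:2609.28452, 2026.
\bibitem{debicki} K. D\k{e}bicki, E. Hashorva, L. Ji, and C. Ling. Comparison
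inequalities for order statistics of Gaussian arrays. arXiv:1503.09094, 2015.
\bibitem{ristl} R. Ristl, F. Frommlet, A. Koch, and M. Posch. Fallback tests
for co-primary endpoints. \emph{Stat. Med.} 35:2669--2686, 2016.
\bibitem{simonovits} M. Simonovits. A method for solving extremal problems in
graph theory, stability problems. In \emph{Theory of Graphs (Tihany, 1966)},
279--319. Academic Press, 1968.
\end{thebibliography}

\end{document}
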